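# A sharp memorization transition for SGD on single-neuron autoencoders in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what stochastic gradient descent (SGD) learns when a weight-tied single-neuron ReLU autoencoder is trained on high-dimensional random data. The $m$ unit-norm training points share a planted direction of strength $\lambda$ and lie in dimension $m^\kappa$, where $\kappa>1$ and $m\to\infty$. For every $\lambda>0$, full-batch gradient descent reaches an asymptotically optimal neuron that correlates with the planted direction. SGD with batch-size one, sampling with replacement and a constant step-size $\alpha\le 1/5$ can behave very differently. Below an explicit threshold $\lambda_c=\alpha/2+O(\alpha^2)$, the neuron is aligned with a single training point for all but a vanishing fraction of time, and its correlation with the planted direction vanishes. For $\kappa\ge 3/2$ the threshold is sharp and the transition is discontinuous: above $\lambda_c$ the neuron is aligned with no training point, and its correlation with the planted direction jumps to an explicit positive value. For the same $\kappa$, both behaviors are metastable near the threshold, and we determine the exponents of their polynomial lifetimes.

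## 1. Introduction and Related Work

The batch-size used to train a neural network affects what the network learns, and small batches are often reported to generalize better [10]. There are few models in which this effect can be derived for actual mini-batch noise at a fixed step-size. One is the single-neuron autoencoder on orthonormal data introduced in [1]. There, gradient descent (GD) converges to a dense mixture of the datapoints, while SGD was conjectured to converge to a single datapoint. Ghosh, Frei, Ha and Yu [7] proved this for random mini-batches of every size smaller than the dataset.

Orthonormal data leaves two questions unanswered. First, the loss has a manifold of global minima, so SGD only has to break a tie. On generic data the tie disappears, and the datapoints are no longer fixed points of SGD. It is then unclear whether any selection survives. Second, orthonormal data has no population behind it, so one cannot ask whether selecting a datapoint is good or bad for generalization.

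In this work we answer both questions for a spiked model in which the dimension is polynomially larger than the sample size $m$. For signal strength $\lambda>0$, all nontrivial critical points of the loss lie near the normalized sample mean, and GD finds one (Section 2.3). We show that selection nevertheless survives, and that on such data it is memorization. If $\lambda<\lambda_c$, batch-size one SGD spends almost all of its time next to individual training points, with worse training and test loss than GD (Section 2.4). When the dimension is at least $m^{3/2}$, we show that SGD generalizes for every $\lambda>\lambda_c$, and that its overlap with the signal jumps at $\lambda_c$. In the same dimensions, the threshold is the point where two escape times have equal exponents (Section 2.5). Just below it, SGD started from the sample mean generalizes for polynomially many epochs and memorizes in the long run.

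Several ideas that we use come from earlier work. The bounds on the norm of the neuron adapt those of [1, 7]. When the neuron is spread over many examples, its coefficients resemble the wealth model of Bouchaud and Mézard [4], in which multiplicative noise competes with redistribution; see also [3]. Our exponents solve moment equations of Kesten's type [11], which also govern heavy tails of SGD [9]. The autoencoder has an additional nonlinear term that favors the dominant example, and this term makes the transition discontinuous. Our proofs use Foster–Lyapunov functions in the style of [13].

The update is related to Oja's rule [14]. For fresh samples, Oja's rule has a continuous transition at a signal strength proportional to the step-size [18]. Mean-field descriptions of multi-pass SGD, such as [6], concern bounded time horizons, whereas our threshold is decided on polynomially long ones. SGD is known to be attracted to points or invariant sets where its noise vanishes, even if they are not minima [5, 19]. Here the datapoints are not invariant, and the problem is to compare the rates of arriving and leaving. Memorization has been studied in overparameterized autoencoders [15], and [2] gives a stylized account of intermittent memorization under constant step-size SGD. To our knowledge, no earlier work proves that sampling noise makes an undercomplete autoencoder memorize random data, or locates the transition. For other recent analyses of autoencoder training, see [12, 16].

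## 2. Main Results

### 2.1. Setting

As in [1], the model is $f(x;w)=w\,\phi(\langle w,x\rangle)$ with $w\in\mathbb R^n$ and $\phi(t)=\max(t,0)$. Given unit vectors $a_1,\dots,a_m$, the objective is

$$\mathcal L(w)=\frac1m\sum_{i=1}^m\ell(w;a_i),\qquad \ell(w;x)=\tfrac12\|x-f(x;w)\|^2 .$$

Write $N=\|w\|^2$ and $h_i=\phi(\langle w,a_i\rangle)$. Minimizing $\mathcal L$ is the same as maximizing

$$\Phi(w):=m(1-2\mathcal L(w))=(2-N)\|h\|^2 .$$

Fix a step-size $0<\alpha\le 1/5$. We compare two algorithms.

(GD) $w(t+1)=w(t)-\alpha\nabla\mathcal L(w(t))$.

(SGD) $w(t+1)=T_{i_t}w(t)$, where the $i_t$ are independent and uniform on $[m]$, and

$$T_iw=w-\alpha\nabla\ell(w;a_i)=(1-\alpha h_i^2)\,w+\alpha(2-N)h_i\,a_i. \tag{1}$$

An *epoch* is $m$ steps of SGD. An initialization is *live* if $\|w(0)\|\le1$ and $\langle w(0),a_i\rangle>0$ for some $i$.

Our results concern sequences of datasets with $m\to\infty$ that satisfy the following deterministic condition.

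**Assumption 1** *Fix $\lambda\ge0$, $\theta\in(0,1/2]$ and $C_0\ge1$, and let $\varepsilon=m^{-\theta}$. The Gram matrix is $K=I+\frac\lambda m\mathbf 1\mathbf 1^\top+E$, and there is a unit vector $v$, such that*

1. $\|E\|_{\rm op}\le C_0\varepsilon$ *and* $\|E\mathbf 1\|_\infty=o(1)$;
2. $\sum_i(\langle a_i,v\rangle-\sqrt{\lambda/m})^2=o(1)$;
3. *if $\lambda>0$, then* $\sum_{j\ne i}\phi(K_{ij})\ge\varepsilon\sqrt m/C_0$ *for every $i$.*

Orthonormal data has $\lambda=0$ and $E=0$. Our main example is the following.

**Proposition 2 (Spiked model)** *Let $n=\lceil m^\kappa\rceil$ with $\kappa>1$, and let $v$ be a unit vector. Let $a_i=x_i/\|x_i\|$, where $x_i=\sqrt{\lambda/m}\,v+z_i$ and $z_i\sim_{iid}\mathcal N(0,I_n/n)$. With probability tending to one, Assumption 1 holds with $\theta=\frac12\min(\kappa-1,1)$.*

We measure memorization and signal recovery by

$$M(w)=\max_{i\in[m]}\frac{\langle w,a_i\rangle}{\|w\|},\qquad \Omega(w)=\frac{\langle w,v\rangle^2}{\|w\|^2}.$$

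For bounded $w$ and a fresh sample $a$ from the spiked model, $m(1-2\,\mathbb E\,\ell(w;a))=\lambda(2-N)\phi(\langle w,v\rangle)^2+o(1)$. So a neuron with vanishing overlap $\Omega$ has, on this scale, the test loss of the zero neuron.

### 2.2. Two exponents and a threshold

Define

$$\beta=2(\sqrt{1+\alpha}-1),\qquad N_\star=2-\frac\beta\alpha,\qquad \lambda_1=-\frac{\log(1-\alpha)}{\alpha}-1 .$$

Then $\alpha=\beta+\beta^2/4$, $\alpha N_\star=\beta+\beta^2/2$ and $1<N_\star\le1+\alpha/4$. Also $\beta/2<\alpha/2<\lambda_1$. Let

$$\psi_b(p)=\frac{(1+b)^p-1}{pb}-1,\qquad \chi(q)=\frac{1-(1-\alpha)^q}{q\alpha}-1 .$$

For $b>0$ and $p\ge2$, the function $\psi_b(p)$ increases in both variables, and $\psi_b(2)=b/2$. The function $\chi$ decreases from $\chi(0^+)=\lambda_1$ to $\chi(1)=0$. We define $\mu\ge2$ and $\nu\in[0,1)$ by

$$\psi_\beta(\mu)=\max(\lambda,\beta/2),\qquad \chi(\nu)=\max(\lambda,\alpha/2), \tag{2}$$

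with $\nu=0$ when $\lambda\ge\lambda_1$. Finally, let

$$\Gamma(\lambda)=\theta\nu-\frac{\mu-2}{2}.$$

**Lemma 3** *There is a unique $\lambda_c\in(\beta/2,\lambda_1)$ such that $\Gamma>0$ below $\lambda_c$ and $\Gamma<0$ above it. If $\theta\ge1/4$, then $\lambda_c>\alpha/2$, and $\mu<2+2\theta$ for all $\lambda\le\lambda_1$.*

In particular $\lambda_c=\alpha/2+O(\alpha^2)$. For $\alpha=1/5$ and $\theta=1/2$, the formulas give $\beta/2\approx0.095$, $\lambda_c\approx0.105$ and $\lambda_1\approx0.116$.

The following heuristic explains the definitions. Write $w=\sum_i u_ia_i$. While all coefficients are small, drawing example $i$ multiplies $u_i$ by about $1+\beta$, and the signal pulls each coefficient toward their average. This gives the coefficients a power-law tail with exponent $\mu$. One of the $m$ coefficients therefore grows from $m^{-1/2}$ to order one at a rate of $m^{1-\mu/2}$ per epoch. Once an example dominates, each draw of it multiplies all other coefficients by $1-\alpha$. Their norm is held near $\varepsilon$, and it returns to order one at rate $\varepsilon^\nu$. The sign of $\Gamma$ says which rate is larger.

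### 2.3. Full Batch Gradient Descent

Let $\bar w=\sum_i a_i/\|\sum_i a_i\|$. The proof of the next result is in Appendix A.

**Theorem 4** *Suppose Assumption 1 holds with $\lambda>0$. Every critical point $w$ of $\mathcal L$ with $h\neq0$ satisfies*

$$\|w-\bar w\|=o(1),\qquad M(w)=o(1),\qquad \Omega(w)=1-\frac1{1+\lambda}+o(1),\qquad \Phi(w)=1+\lambda+o(1).$$

*These points include all global minima and, for large $m$, all limit points of GD from a live initialization.*

### 2.4. Stochastic Gradient Descent

On non-orthogonal data, constant step-size SGD need not converge. We therefore consider the long-run averages

$$\operatorname{Avg}[F]=\limsup_{T\to\infty}\frac1T\sum_{t<T}F(w(t)).$$

The next two theorems are proved in Appendix B. Their bounds are uniform over live initializations.

**Theorem 5 (Memorization)** *Suppose Assumption 1 holds with $\lambda<\lambda_c$, and let $s<\Gamma(\lambda)$. For large $m$, SGD from any live initialization almost surely satisfies*

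$$\operatorname{Avg}[1-M]\le m^{-s},\qquad \operatorname{Avg}[\Omega]=o(1),\qquad \operatorname{Avg}[\Phi]\le1+o(1).$$

The memorized example may change over time. The theorem covers pure noise ($\lambda=0$) at every step-size $\alpha\le1/5$. For $0<\lambda<\lambda_c$, it shows that SGD is typically far from every critical point of the loss.

**Theorem 6 (Generalization)** *Suppose Assumption 1 holds with $\lambda>\max(\lambda_c,\alpha/2)$, and let*

$$\Omega_\star=\frac1{\sqrt{1+\alpha}}-\frac1{1+\lambda}.$$

*For large $m$, SGD from any live initialization almost surely satisfies*

$$\operatorname{Avg}[M]=o(1),\qquad \operatorname{Avg}\big[|\Omega-\Omega_\star|\big]=o(1).$$

Together with Proposition 2 and Lemma 3, these theorems give the phase diagram.

**Corollary 7** *In the spiked model with $\kappa\ge3/2$, the long-run values of $M$ and $\Omega$ from a live initialization converge in probability, as $m\to\infty$, to the following limits.*

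| Algorithm | Memorization $M$ | Overlap $\Omega$ |
|---|---|---|
| GD, $\lambda>0$ | $0$ | $1-(1+\lambda)^{-1}$ |
| SGD, $\lambda<\lambda_c$ | $1$ | $0$ |
| SGD, $\lambda>\lambda_c$ | $0$ | $(1+\alpha)^{-1/2}-(1+\lambda)^{-1}$ |

The formula for $\Omega_\star$ vanishes at $\lambda=\beta/2$, which is strictly below $\lambda_c$. Hence both $M$ and $\Omega$ jump at the threshold.

### 2.5. Time Scales

We show in Appendix B that SGD is attracted to the invariant set

$$\mathcal X=\Big\{w=\sum_i u_ia_i:\ u\ge0,\ 1\le N\le N_\star\Big\},$$

which contains $\bar w$ and every $a_i$. Fix a level $\xi\in(0,1)$. Let $\tau^+$ and $\tau^-$ be the first times, in epochs, at which $M\ge\xi$ and $M\le\xi$ respectively. The following is proved in Appendix C.

**Theorem 8** *Suppose Assumption 1 holds.*

1. *If $\lambda<\lambda_c$, then $\mathbb E\tau^+\le m^{(\mu-2)/2+o(1)}$ from every point of $\mathcal X$. In particular, this is $m^{o(1)}$ when $\lambda\le\beta/2$.*
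2. *Let $\theta\ge1/4$ and $\alpha/2<\lambda<\lambda_1$. Then, in probability,*
$$\frac{\log\tau^+}{\log m}\to\frac{\mu-2}{2}\quad\text{from }w(0)=\bar w,\qquad \frac{\log\tau^-}{\log m}\to\theta\nu\quad\text{from }w(0)=a_i .$$
3. *Under the conditions of part 2, let $w(0)=\bar w$ and $0<s<(\mu-2)/2$. The average of $\mathbb E|\Omega-\Omega_\star|$ over the first $\lceil m^s\rceil$ epochs tends to zero.*

Thus, for $\theta\ge1/4$ and $\alpha/2<\lambda<\lambda_c$, SGD started at $\bar w$ keeps a positive overlap for polynomially many epochs, although its long-run overlap is zero. For $\lambda_c<\lambda<\lambda_1$ the roles are reversed: a memorized example is kept for polynomially many epochs, and generalization wins in the long run.

## 3. Conclusion

The selection of a datapoint by SGD does not depend on exact orthogonality or on a tie between minima. On high-dimensional random data it overrides the loss below a threshold, and it destroys generalization that GD achieves.

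Our results have several limits. They concern one neuron, batch-size one and sampling with replacement. They are asymptotic, and the exponents $\mu-2$ and $\nu$ near the threshold are of order $\alpha$, so finite-size effects may be large. We do not treat $\lambda=\lambda_c$. For $1<\kappa<3/2$ we leave open the interval $\lambda_c\le\lambda\le\alpha/2$ when it is nonempty; its length is at most $\alpha^2/8$. Wider autoencoders, reshuffling and dimension proportional to $m$ are natural next cases.

## Appendix A. Proofs for Sections 2.1–2.3

Throughout, $c$ and $C$ are positive constants that do not depend on $m$ or $w$. Within a proof, a subscript records dependence on an auxiliary parameter that is still being chosen. All constants are fixed before $m$ is taken large, and $o(1)$ is uniform in $w$.

### A.1. Proof of Proposition 2

Let $Z$ and $X$ have columns $z_i$ and $x_i$. With probability tending to one, $\|Z^\top Z-I\|_{\rm op}$ and $\|Z^\top v\|$ are at most $C\sqrt{m/n}\le C\varepsilon$ [8, Theorem 4.6.1]. Hence $\|X^\top X-I-\frac\lambda m\mathbf 1\mathbf 1^\top\|_{\rm op}\le C\varepsilon$. In particular $\|x_i\|=1+O(\varepsilon)$ for all $i$, and normalizing the columns gives $\|E\|_{\rm op}\le C\varepsilon$.

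Let $r=\sqrt{\log m/n}=o(m^{-1/2})$ and $g_{ij}=\langle a_i,z_j\rangle$. Given $a_i$, the $g_{ij}$ with $j\ne i$ are independent $\mathcal N(0,1/n)$. By Gaussian and binomial tail bounds, the following hold for all $i\neq j$ with probability tending to one:

- $|g_{ij}|$, $|\langle z_i,v\rangle|$ and $|\|z_i\|^2-1|$ are at most $Cr$;
- $|\sum_{j\ne i}g_{ij}|\le Cr\sqrt m$;
- for each $i$, at least $m/10$ indices $j$ have $g_{ij}\ge n^{-1/2}$.

On this event $\|x_j\|^{-1}=1+O(r+1/m)$, and therefore

$$\langle a_i,v\rangle=\sqrt{\lambda/m}+O(r+m^{-3/2}),\qquad K_{ij}=\frac\lambda m+g_{ij}+O\Big(\frac r{\sqrt m}+\frac1{m^2}\Big).$$

These give condition 2 and $\|E\mathbf 1\|_\infty=o(1)$. If $\lambda>0$, then each row has at least $m/10$ off-diagonal entries exceeding $\frac12(\lambda/m+n^{-1/2})$. Their sum is at least $c\max(1,m/\sqrt n)\ge c\,\varepsilon\sqrt m$. ■

### A.2. Proof of Lemma 3

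The monotonicity claims in Section 2.2 follow from

$$1+\psi_b(p)=\int_0^1(1+bt)^{p-1}dt,\qquad 1+\chi(q)=\int_0^1(1-\alpha t)^{q-1}dt .$$

So $\Gamma$ is continuous, positive on $[0,\beta/2]$, strictly decreasing afterwards, and negative at $\lambda_1$. This defines $\lambda_c$.

Bernoulli's inequality gives $\psi_\beta(p)\ge(p-1)\beta/2$, so $\mu\le1+2\lambda/\beta$ for $\lambda\ge\beta/2$. At $\lambda=\alpha/2$ this gives $\mu-2\le\beta/4<\alpha/4$. The binomial series gives

$$\chi(q)\ge(1-q)\frac\alpha2+(1-q)(2-q)\frac{\alpha^2}6 .$$

At $q=\alpha/2\le1/10$ the right side exceeds $\alpha/2$. Hence $\nu>\alpha/2$ at $\lambda=\alpha/2$, and $\Gamma(\alpha/2)>0$ when $\theta\ge1/4$.

Finally, $\lambda_1\le\frac\alpha2+\frac{\alpha^2}{3(1-\alpha)}\le\frac{7\alpha}{12}$ and $\alpha/\beta\le1.05$. So $\mu<2.3$ whenever $\lambda\le\lambda_1$. ■

### A.3. Coordinates and proof of Theorem 4

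For large $m$, the eigenvalues of $K$ lie in $[1/2,2+\lambda]$. Each $w\in\mathcal X$ thus has a unique coefficient vector $u\ge0$, and $c\le\|u\|\le C$. Define

$$A=\|u\|_1/\sqrt m\in[c/\sqrt m,\,C].$$

We have $h=\phi(Ku)$ and $Ku=u+\frac{\lambda A}{\sqrt m}\mathbf 1+Eu$. Since $\phi$ is 1-Lipschitz,

$$\Big|h_i-u_i-\frac{\lambda A}{\sqrt m}\Big|\le|(Eu)_i|,\qquad\|Eu\|\le C\varepsilon. \tag{3}$$

In particular $\max_ih_i=M\sqrt N=\max_iu_i+O(\varepsilon)$. Expanding squares and using condition 2 of Assumption 1,

$$N=\|u\|^2+\lambda A^2+O(\varepsilon),\qquad\|h\|^2=N+\lambda(1+\lambda)A^2+O(\varepsilon),\qquad\langle w,v\rangle=\sqrt\lambda A+o(1). \tag{4}$$

From $\|h\|_1\ge\mathbf 1^\top Ku$ and Eq. (3),

$$(1+\lambda-o(1))\|u\|_1\le\|h\|_1\le(1+\lambda)\|u\|_1+C\varepsilon\sqrt m. \tag{5}$$

**Proof of Theorem 4** A critical point satisfies $\|h\|^2w=(2-N)\sum_ih_ia_i$. If $h\ne0$, taking the inner product with $w$ gives $N=1$. So $w\in\mathcal X$ and $h=\|h\|^2u$.

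By Eq. (5), $\|h\|^2\ge1+\lambda-o(1)$. By Eq. (4), this forces $(1+\lambda)A^2\ge1-o(1)$. Since also $\|u\|^2+\lambda A^2=1+o(1)$ and $A\le\|u\|$, we obtain

$$A^2=\frac1{1+\lambda}+o(1),\qquad \Big\|u-\frac{A}{\sqrt m}\mathbf 1\Big\|^2=\|u\|^2-A^2=o(1).$$

The four estimates follow from Eqs. (3) and (4). Global minima exist and have $h\neq0$, because $\Phi(a_1)>0$ and $\Phi\le0$ for $N\ge2$.

On $\{N\le4\}$, the gradient $\nabla\Phi$ is bounded and Lipschitz with constants independent of $m$. GD is gradient ascent on $\Phi$ with step $\alpha/(2m)$. A live initialization has $\Phi>0$, and $\Phi>0$ implies $N<2$. By induction and the descent lemma, $\Phi$ is nondecreasing along GD and $\nabla\Phi(w(t))\to0$. So every limit point is critical with $\Phi>0$. ■

## Appendix B. Proofs for Section 2.4

### B.1. Dynamics of SGD

Let $\gamma_i=1-\alpha h_i^2$ and $b=\alpha(2-N)$. On $\mathcal X$ we have $\gamma_i\in[3/4,1]$ and $b\in[\beta,\alpha]$, and $T_i$ acts by

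$$u\mapsto\gamma_iu+bh_ie_i .$$

For a function $F$, write

$$D_iF=F\circ T_i-F,\qquad\mathcal GF=\sum_{i=1}^mD_iF .$$

The expected change of $F$ in one step is $\mathcal GF/m$.

**Lemma 9** *Each $T_i$ preserves $\{N\le N_\star\}$, and on this set it multiplies $(1-N)_+$ by at most $\gamma_i$. In particular $\mathcal X$ is invariant. On $\mathcal X$,*

$$|D_iN|\le Ch_i^2,\qquad\mathcal GN\ge c(N_\star-N)-CM^2. \tag{6}$$

*If $k$ attains the maximum in $M$ and $M\ge1/2$, then*

$$D_kN\le-c(N-1)+C(1-M). \tag{7}$$

**Proof** Squaring Eq. (1) gives $D_iN=\alpha h_i^2\,[g(N)+\alpha h_i^2(3N-4)]$, where

$$g(N)=4(1-N)+\alpha(2-N)^2=(N_\star-N)\big(4+\alpha(4-N-N_\star)\big).$$

Suppose $N\le N_\star$. Then $3N-4<0$ and $h_i^2\le N$. So the bracket is at most $(4+3\alpha)(N_\star-N)$, and it is at least

$$g(N)+\alpha N(3N-4)=4(1-N)+4\alpha(1-N)^2 .$$

The first claims follow because $\alpha N_\star(4+3\alpha)<1$. Eq. (6) follows from $g(N)\ge4(N_\star-N)$ and $c\le\|h\|^2\le C$. For Eq. (7), substitute $h_k^2=N-N(1-M^2)$ in the bracket and use the last display. ■

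**Lemma 10** *From a live initialization, almost surely $\operatorname{Avg}[F]\le\sup_\pi\pi(F)$ for every $F$ that is continuous on $\mathbb R^n\setminus\{0\}$. The supremum is over stationary distributions on $\mathcal X$.*

**Proof** By Eq. (1) and Lemma 9, $w(t)=\Pi_tw(0)+\sum_iu_i(t)a_i$, where $u(t)\ge0$ and $\Pi_t$ is the product of the factors $\gamma$ used so far. Moreover $1-\Pi_t\le N\le N_\star$. We show that $\Pi_t\to0$.

The function $H(w)=\|h\|^2$ is convex and homogeneous of degree two. Also $T_iw/\gamma_i=w+(b/\gamma_i)h_ia_i$, with $\beta\le b/\gamma_i\le3\alpha$. Since $(Kh)_i\ge h_i-|(Eh)_i|$, whenever $H(w)>0$ we have

$$\frac{H(T_iw)}{\gamma_i^2H(w)}\ge1+z_i-z_i',\qquad z_i=\frac{2\beta h_i^2}{H},\qquad z_i'=\frac{6\alpha h_i|(Eh)_i|}{H}.$$

Here $\sum_iz_i=2\beta$ and $\sum_iz_i'\le C\varepsilon$. Thus $H$ stays positive, and each increment of $\log(H(w(t))/\Pi_t^2)$ is at least $z_{i_t}/2-2z'_{i_t}$. This lower bound is a bounded variable with conditional mean at least $\beta/(2m)$. By the martingale law of large numbers, $H(w(t))/\Pi_t^2\to\infty$. Since $H$ is bounded, $\Pi_t\to0$.

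So all limit points of $w(t)$ lie in $\mathcal X$. Apply the martingale law of large numbers to a countable dense family of continuous test functions. As the $T_i$ are continuous, it shows that almost surely every weak limit of the empirical measures of $w(t)$ is stationary. ■

From now on the chain runs on $\mathcal X$. Write $S\Rightarrow_sS'$ if, from every point of $S$, the chain is in $S'$ at some time within $C\log^2m$ epochs with probability at least $c\,m^{-s}$. We call $s$ the *cost*. By the strong Markov property, costs add along a chain of such relations. If $\mathcal X\Rightarrow_sS$, then the expected time to hit $S$ is at most $Cm^s\log^2m$ epochs from every point.

The next two lemmas are versions of standard drift criteria [13, 17].

**Lemma 11** *Suppose that $U\le C$ outside $S'$ and at all images of such points under the $T_i$. Suppose that $\mathcal GU\ge cU$ on $\{U>0\}\setminus S'$, and that $U\ge c\,m^{-s}$ on $S\setminus S'$. Then $S\Rightarrow_sS'$.*

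**Proof** Outside $S'$ we have $\mathcal GU_+\ge cU_+$. Let $\tau$ be the step at which $S'$ is hit. Then $(1+c/m)^{-(t\wedge\tau)}U_+(w(t\wedge\tau))$ is a bounded submartingale. At $t=m\lceil\log^2m\rceil$ this gives $U(w(0))\le C\,\mathbb P(\tau\le t)+Ce^{-c\log^2m}$. ■

**Lemma 12** *Let $W\ge0$ satisfy $\mathcal GW\le-cW+Cm^{-r}$ on $\{W\le\delta\}$, where $\delta>0$ is a constant.*

1. *If $\mathcal X\Rightarrow_s\{W\le\delta/2\}$, then every stationary $\pi$ satisfies $\pi(\min(W,\delta))\le Cm^{s-r}\log^2m$.*
2. *For $\delta'\le\delta$, the probability that $W$ exceeds $\delta'$ within $T$ epochs is at most $(W(w(0))+CTm^{-r})/\delta'$.*

**Proof** Let $e(w)$ be the expected number of epochs to hit $\{W\le\delta/2\}$. Then $e\le T_0:=Cm^s\log^2m$, and $\mathcal Ge=-1$ outside this set. Put

$$V=\min\Big(W,\ \frac\delta2\Big(1+\frac e{T_0}\Big)\Big).$$

Where $V=W$, we have $W\le\delta$ and $\mathcal GV\le\mathcal GW$. Elsewhere $W>\delta/2$ and $\mathcal GV\le-\delta/(2T_0)$. In both cases $\mathcal GV\le-(c/T_0)\min(W,\delta)+Cm^{-r}$. Now use $\pi(\mathcal GV)=0$.

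For part 2, $W(w(t))-Cm^{-r}t/m$ is a supermartingale until $W$ exceeds $\delta'$. Apply optional stopping. ■

### B.2. Proofs of Theorems 5 and 6

We need bounds on the cost of entering and leaving each of the two states. To measure how spread out the neuron is, let

$$Y_p=\|u\|_p^p/A^p,\qquad 2<p<2+2\theta .$$

Then $m^{1-p/2}\le Y_p\le Cm^{p/2}$ and $M\le C(Y_p^{1/p}+\varepsilon)$. The following propositions are proved in Sections B.3 and B.4.

**Proposition 13** *If $\mu<p<2+2\theta$, then $\mathcal X\Rightarrow_{(p-2)/2}\{M\ge1-\delta\}$ for every $\delta>0$.*

**Proposition 14** *Let $0<q<\nu$. There are $\delta>0$ and a function $W$, bounded above and below by constant multiples of $(1-M+\varepsilon^2)^{q/2}$, such that $\mathcal GW\le-cW+C\varepsilon^q$ on $\{W\le\delta\}$.*

**Proposition 15** *Let $2<p<\min(\mu,2+2\theta)$. There are $\delta>0$ and a function $W$, with $Y_p\le W\le CY_p$, such that $\mathcal GW\le-cW+Cm^{1-p/2}$ on $\{W\le\delta\}$.*

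**Proposition 16** *If $\lambda>\alpha/2$ and $2<p<2+2\theta$, then $\mathcal X\Rightarrow_s\{Y_p\le\delta\}$ for all $s>\theta\nu$ and $\delta>0$.*

**Proof of Theorem 5** Since $\Gamma>0$ and $\nu<1$, we have $\mu<2+2\theta$. Choose $p>\mu$ and $q<\nu$ so close to these values that $\theta q-(p-2)/2>s$.

The function $W$ of Proposition 14 is at most $\delta/2$ once $1-M$ is below a small constant. Also $1-M\le C\min(W,\delta)$. So Proposition 13 and Lemma 12 give

$$\pi(1-M)\le Cm^{(p-2)/2-\theta q}\log^2m\le m^{-s}$$

for every stationary $\pi$. By Eq. (10) below, $A^2\le C(1-M)+o(1)$. Then Eq. (4) gives $\Omega\le C(1-M)+o(1)$ and $\Phi\le1+C(1-M)+o(1)$. Apply Lemma 10, taking $s>0$ for the last two claims. ■

To identify the overlap in the other phase we use one more lemma.

**Lemma 17** *Let $\lambda>\beta/2$. Let $\pi$ be probability measures on $\mathcal X$ with $\pi(M)=o(1)$, and with $\pi(\mathcal GF)=o(1)$ for $F=N$, $A$ and $\log A$. Then $\pi(|\Omega-\Omega_\star|)=o(1)$.*

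**Proof** Eq. (6) gives $\pi(N_\star-N)=o(1)$. Hence, by Eq. (4), up to an error that is $o(1)$ in $L^1(\pi)$,

$$J:=b(1+\lambda)-\alpha\|h\|^2=\alpha\lambda(1+\lambda)(A_\star^2-A^2),\qquad A_\star^2=\frac{\beta(\lambda-\beta/2)}{\alpha\lambda(1+\lambda)}.$$

We have $D_iA=-\alpha h_i^2A+bh_i/\sqrt m$. The upper bound in Eq. (5) gives

$$\mathcal GA\le AJ+C\varepsilon, \tag{8}$$

so $\pi(A(A_\star^2-A^2))\ge-o(1)$.

Next, $D_i\log A=\log\gamma_i+\log(1+y_i)$, where

$$y_i=\frac{bh_i}{\gamma_i\|u\|_1}\le Ch_i\le CM. \tag{9}$$

The lower bound in Eq. (5) gives $\mathcal G\log A\ge J-CM-o(1)$, so $\pi(A_\star^2-A^2)\le o(1)$. Combining the two estimates,

$$\pi\big((A-A_\star)^2(A+A_\star)\big)=A_\star\,\pi(A_\star^2-A^2)-\pi\big(A(A_\star^2-A^2)\big)\le o(1).$$

By Eq. (4), $\Omega$ concentrates at

$$\frac{\lambda A_\star^2}{N_\star}=\frac{\lambda-\beta/2}{(1+\lambda)(1+\beta/2)}=\Omega_\star .\qquad■$$

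**Proof of Theorem 6** Since $\Gamma<0$ and $\nu<1$, we can choose $p<\min(\mu,2+2\theta)$ and $s$ with $\theta\nu<s<(p-2)/2$. Propositions 15 and 16 and Lemma 12 give $\pi(\min(Y_p,\delta))=o(1)$, uniformly over stationary $\pi$. Hence $\pi(M)=o(1)$. Apply Lemmas 17 and 10. ■

### B.3. Estimates near a datapoint

Fix $k\in[m]$ and put

$$R=R_k=\Big(\sum_{j\ne k}u_j^2\Big)^{1/2},\qquad A_k=\frac1{\sqrt m}\sum_{j\ne k}u_j\le R .$$

The distance from $w$ to the line through $a_k$ lies between $cR$ and $CR$. If $R$ is below a small constant, then $u_k=\sqrt N+O(R)$ and $k$ attains $M$. Consequently

$$c\min_kR_k^2\le1-M\le C\min_kR_k^2,\qquad A\le R_k+C/\sqrt m. \tag{10}$$

The map $T_k$ multiplies both $R$ and $A_k$ by $\gamma_k$, and for small $R$ we have $\gamma_k\le1-\alpha+CR^2$.

For $j\neq k$, Eq. (3) gives $h_j\le u_j+\lambda A_k/\sqrt m+r_j$ with $\|r\|\le C\varepsilon$. In particular $\sum_{j\ne k}h_j^2\le C(R+\varepsilon)^2$. Moreover

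$$R^2\circ T_j\le\gamma_j^2R^2+\rho_j,\qquad \rho_j:=2bu_jh_j+b^2h_j^2 .$$

Expanding and using $\varepsilon R\le\eta R^2+\varepsilon^2/\eta$, we obtain, for every $\eta>0$,

$$\sum_{j\ne k}\rho_j\le(2b+b^2+\eta)R^2+CA_k^2+C_\eta\varepsilon^2. \tag{11}$$

**Proof of Proposition 14** For $j\ne k$ we have $A_k\circ T_j\le A_k+\alpha h_j/\sqrt m$. The bound on $h_j$ then gives

$$\sum_{j\ne k}D_jA_k^2\le(2\alpha(1+\lambda)+\eta)A_k^2+C_\eta\varepsilon^2 .$$

Let $\lambda^+=\max(\lambda,\alpha/2)$ and $Q=R^2+BA_k^2+\varepsilon^2$, with $B=C/\eta$ large enough to absorb the term $CA_k^2$ in Eq. (11). Then

$$\sum_{j\ne k}D_jQ\le2\big(\alpha(1+\lambda^+)+\eta\big)Q+C_\eta\varepsilon^2 .$$

Put $W_k=Q^{q/2}$. By subadditivity, $W_k\circ T_k\le\gamma_k^qW_k+\varepsilon^q$. For the other indices we use concavity and $Q\ge\varepsilon^2$. For small $R$ this yields

$$\mathcal GW_k\le\big[q\alpha(\lambda^+-\chi(q))+\eta+CR^2\big]W_k+C_\eta\varepsilon^q .$$

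Since $q<\nu$, we have $\chi(q)>\lambda^+$. So the bracket is at most $-c$ when $\eta$ and $R$ are small.

Take $W=\min_kW_k$. At the minimizing index, $\mathcal GW\le\mathcal GW_k$ and $R_k\le W^{1/q}$. Eq. (10) gives the comparison with $1-M$. ■

The next lemma says that any macroscopic alignment can be completed at no polynomial cost.

**Lemma 18** *For every $\delta\in(0,1/2)$, $\{M\ge\delta\}\Rightarrow_0\{M\ge1-\delta\}$.*

**Proof** Let $\delta/2<M<1-\delta$, and let $k$ attain $M$. The vector $T_kw$ is a positive multiple of $w+th_ka_k$ with $t\ge\beta$. Its cosine with $a_k$ is

$$\frac{(1+t)M}{\sqrt{1+(2t+t^2)M^2}}\ge M+c_\delta .$$

For $j\ne k$, Eqs. (1) and (6) give $D_jM\ge-C(h_j^2+h_j|K_{jk}|)$. The sum of these lower bounds is at least $-C$.

Let $y=M-\delta/2$ and $U=y_+^B$ for an integer $B\ge2$. By convexity,

$$\mathcal GU\ge(y+c_\delta)^B-y^B-CBy^{B-1}\ge\Big(\binom B2c_\delta^2-CB\Big)y^{B-2}.$$

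This is at least $U$ when $B$ is large. Apply Lemma 11. ■

The last lemma of this section bounds the cost of escaping from a datapoint.

**Lemma 19** *Let $\lambda>\alpha/2$ and $s>\theta\nu$. There are constants $\delta,A_0>0$ such that $\{M\ge1-\delta\}\Rightarrow_s\{A\ge A_0\}$.*

**Proof** Fix $q\in(\nu,1)$ with $\theta q<s$. Then $\chi(q)<\lambda$. We work in the region $R=R_k\le\delta_1$. The auxiliary constants are chosen in the order $B,\eta,\omega,\delta_1,Z_1,A_0$.

*Growth of the other coefficients.* Let $u'=u-u_ke_k$. We have $K\mathbf 1=(1+\lambda+o(1))\mathbf 1$ entrywise, the off-diagonal entries of $K$ are $o(1)$, and $\lambda>0$. Hence

$$\sum_{j\ne k}h_j\ge\sum_{j\ne k}(Ku)_j\ge(1+\lambda-o(1))\|u'\|_1 .$$

Also $h_j\ge u_k\phi(K_{jk})-|(Eu')_j|$. By condition 3 of Assumption 1, for small $\delta_1$,

$$\sum_{j\ne k}h_j\ge u_k\varepsilon\sqrt m/C_0-C_0\varepsilon\sqrt m\,R\ge\varepsilon\sqrt m/(2C_0).$$

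Take a convex combination of the two bounds. For each $\eta>0$ there is then $\omega>0$ such that, with

$$\tilde A=A_k+\omega\varepsilon,\qquad \tilde y_j=\frac{bh_j}{\sqrt m\,\tilde A},\qquad Z=\frac{R^2}{\tilde A^2},$$

we have

$$\sum_{j\ne k}\tilde y_j\ge b(1+\lambda-\eta),\qquad\sum_{j\ne k}\frac{\rho_j}{\tilde A^2}\le(2b+b^2+\eta)Z+C_\eta. \tag{12}$$

The second inequality is Eq. (11).

*Reaching bounded $Z$.* Suppose $R<\delta_1$ and $Z>Z_1/2$. By Eq. (12),

$$\mathcal G\log R\le\log\gamma_k+\sum_{j\ne k}\frac{\rho_j}{2R^2}\le\log(1-\alpha)+\alpha+\frac{\alpha^2}2+\eta+C\delta_1^2+\frac{C_\eta}{Z_1}.$$

This is at most $-\alpha^3/4$ when $\eta$ and $\delta_1$ are small and $Z_1$ is large. For $\zeta>0$, let $U=\varepsilon^\zeta(R^{-\zeta}-\delta_1^{-\zeta})$. Since $e^x\ge1+x$, we get $\mathcal GU\ge\zeta\alpha^3U/4$ at these points.

When $Z>Z_1/2$, $R$ is at least a constant multiple of $\varepsilon$, and one step multiplies $R$ by at least $3/4$. So $U$ is bounded as Lemma 11 requires, and

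$$\{R\le\delta_1/2\}\Rightarrow_{\theta\zeta}\{Z\le Z_1/2\}. \tag{13}$$

*Escaping with bounded $Z$.* Let

$$G=\tilde A^qe^{-BN},\qquad U=G\,(1-Z/Z_1),\qquad A_0=\frac{\delta_1}{2\sqrt{Z_1}}.$$

Consider a point with $U>0$ and $A<A_0$. There $Z<Z_1$ and $R\le\delta_1$. Moreover $h_j\le C(R+\varepsilon)$ for $j\ne k$, so $\max_{j\neq k}\tilde y_j=o(1)$. Write $g_i=(G\circ T_i)/G$.

For $j\ne k$,

$$\gamma_j(1+\tilde y_j)\le\frac{\tilde A\circ T_j}{\tilde A}\le1+\tilde y_j .$$

Hence $g_j\ge1+(q-o(1))\tilde y_j-C_Bh_j^2$, and $|g_j-1|\le\eta$ for small $\delta_1$. For the index $k$, Eq. (7) and $\gamma_k\ge1-\alpha N$ give

$$g_k\ge\gamma_k^q(1-BD_kN)\ge(1-\alpha)^q+(cB-C)(N-1)-C_B\delta_1^2 .$$

Recall that $b=\alpha-\alpha(N-1)$. Choose $B$ so that the terms in $N-1$ have a nonnegative sum. Then Eq. (12) gives

$$\sum_i(g_i-1)\ge q\alpha(\lambda-\chi(q))-C\eta-C_B\delta_1^2-o(1)\ge2c_1>0 .$$

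Next, $D_kZ\le0$. For $j\ne k$,

$$Z\circ T_j\le\Big(Z+\frac{\rho_j}{\gamma_j^2\tilde A^2}\Big)(1+\tilde y_j)^{-2}\le Z+(1+\eta)\frac{\rho_j}{\tilde A^2}-(2-\eta)\tilde y_jZ .$$

By Eq. (12) and $b\le\alpha<2\lambda$,

$$\sum_ig_iD_iZ\le\big(b^2-2b\lambda+C\eta\big)Z+C_\eta\le-c_2Z+C_\eta .$$

Since $D_iU=(g_i-1)U-Gg_iD_iZ/Z_1$, we conclude that

$$\mathcal GU\ge2c_1U+G\,\frac{c_2Z-C_\eta}{Z_1}.$$

Take $Z_1$ large. If the last term is negative, then $Z\le Z_1/2$ and $G\le2U$, so that term is at least $-c_1U$. Thus $\mathcal GU\ge c_1U$.

The function $U$ is bounded above, and $U\ge c\,\varepsilon^q$ on $\{Z\le Z_1/2\}$. Lemma 11 gives $\{Z\le Z_1/2\}\Rightarrow_{\theta q}\{A\ge A_0\}$. Combine this with Eqs. (10) and (13), taking $\zeta$ small. ■

### B.4. Estimates for a spread-out neuron

Let $2<p<2+2\theta$ and $F=\|u\|_p^p$. Then

$$F\circ T_i=\gamma_i^p(F+\sigma_i),\qquad\sigma_i:=\Big(u_i+\frac{bh_i}{\gamma_i}\Big)^p-u_i^p\ge0 .$$

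The restriction on $p$ gives $1/2-1/p<\theta$, and therefore

$$\|Eu\|_p\le C_0\varepsilon\,m^{1/2-1/p}\|u\|_p=o(1)\|u\|_p .$$

By Eq. (3) and convexity, $\sigma_i\ge((1+b)^p-1)u_i^p-Cu_i^{p-1}|(Eu)_i|$. Hölder's inequality then gives

$$\sum_i\frac{\sigma_i}F\ge pb\,(1+\psi_b(p))-o(1). \tag{14}$$

For an upper bound, let $I=\{i:h_i\le\delta\}$. On $I$ we have $b/\gamma_i\le b+C\delta^2$. Use Eq. (3) and the inequality $(x+y)^p\le(1+\eta')x^p+C_{\eta'}y^p$ for $x,y\ge0$. For every $\eta>0$ and all sufficiently small $\delta$, this gives

$$\sum_{i\in I}\frac{\sigma_i}F\le pb\,(1+\psi_b(p))+\eta+C_\eta\frac{m^{1-p/2}}{Y_p}. \tag{15}$$

**Proof of Proposition 13** By Lemma 18, it suffices to reach $\{M\ge\delta\}$ for one constant $\delta>0$. Let

$$U=F\,e^{BN}(A+A_0)^{-p},$$

where $A_0$ is a small constant and $B$ is a large one. Then $c\,m^{1-p/2}\le U\le C$, with constants depending on $A_0$ and $B$. We have $(U\circ T_i)/U=(1+\sigma_i/F)e^{z_i}$, where

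$$z_i=p\log\gamma_i+BD_iN-pD_i\log(A+A_0).$$

On $\{M<\delta\}$ we have $|z_i|\le C_B\delta^2+o(1)$, and so

$$\frac{\mathcal GU}U\ge(1-C_B\delta^2-o(1))\sum_i\frac{\sigma_i}F+\sum_iz_i .$$

Put $t=A/(A+A_0)$. By concavity of the logarithm and Eqs. (6) and (8),

$$\sum_iz_i\ge-p\big[t\,b(1+\lambda)+(1-t)\alpha\|h\|^2\big]+cB(N_\star-N)-C_B\delta^2-o(1).$$

Now $b=\beta+\alpha(N_\star-N)$. Also $(1-t)A\le A_0$, so Eq. (4) gives

$$(1-t)\alpha\|h\|^2\le(1-t)\beta(1+\beta/2)+CA_0+o(1).$$

Choose $B$ so that the terms in $N_\star-N$ have a nonnegative sum. Using Eq. (14) and $b\ge\beta$,

$$\frac{\mathcal GU}U\ge p\beta\big[\psi_\beta(p)-\max(\lambda,\beta/2)\big]-CA_0-C_B\delta^2-o(1).$$

The bracket is positive because $p>\mu$. Choose $A_0$ and $\delta$ small and apply Lemma 11. ■

**Lemma 20** *Fix $B\ge0$ and $\eta>0$, and let $W=Y_pe^{B(N_\star-N)}$. For every sufficiently small $\delta>0$, the following holds with $I=\{i:h_i\le\delta\}$. If $I=[m]$ or $\|u\|_1\ge\log m$, then*

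$$\sum_{i\in I}D_iW\le\Big[pb\,(\psi_b(p)-\lambda)+\eta-B\sum_{i\in I}D_iN\Big]W+C_{B,\eta}\,m^{1-p/2}.$$

**Proof** With $y_i$ as in Eq. (9),

$$\frac{W\circ T_i}W=\Big(1+\frac{\sigma_i}F\Big)\exp\big(-p\log(1+y_i)-BD_iN\big). \tag{16}$$

For $i\in I$ we have $y_i\le C\delta$ and $|D_iN|\le Ch_i^2\le C\delta^2$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$,

$$\frac{D_iW}W\le(1+C_B\delta)\frac{\sigma_i}F-p(1-C\delta)y_i-BD_iN+C_B\delta^2h_i^2 .$$

We have $\sum_{i\notin I}h_i\le\|h\|^2/\delta\le C/\delta$. So under either hypothesis, Eq. (5) gives $\sum_{i\in I}y_i\ge b(1+\lambda-o(1))$. Sum over $I$ and apply Eq. (15) with $\eta/2$. ■

**Proof of Proposition 15** Since $2<p<\mu$, we have $\psi_\beta(p)<\lambda$. Moreover

$$pb\,(\psi_b(p)-\lambda)\le p\beta\,(\psi_\beta(p)-\lambda)+C(N_\star-N).$$

By Eq. (6), for large $B$ the term $-B\,\mathcal GN$ cancels the last term, up to an error $CBM^2$. Choose $\eta$ small, and then $\delta$ small, in Lemma 20. This gives $\mathcal GW\le-cW+Cm^{1-p/2}$ whenever $\max_ih_i\le\delta$. That condition holds once $W$ is below a small constant, because $M\le C(Y_p^{1/p}+\varepsilon)$. ■

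**Proof of Proposition 16** Since $\lambda>\alpha/2$, we can choose $p_0\in(2,p]$ with $\psi_\alpha(p_0)<\lambda$. Let $Y=Y_{p_0}$. As $Y_p\le Y^{p/p_0}$, it suffices to reach $S=\{Y\le\delta_0\}$ for an arbitrary constant $\delta_0>0$.

Apply Lemma 20 with $B=0$, and use $\psi_b(p_0)\le\psi_\alpha(p_0)$. There is $\delta>0$ such that, outside $S$,

$$\sum_{i\in I}D_iY\le-cY\qquad\text{if }I=[m]\text{ or }\|u\|_1\ge\log m. \tag{17}$$

By Eqs. (9) and (16), one step multiplies $Y$ by at least a positive constant. So negative powers of $Y$ are bounded as Lemma 11 requires for any target containing $S$.

First take $U=Y^{-\zeta}$ with $\zeta>0$ small, so that $U\ge c\,m^{-2\zeta}$. By convexity and Eq. (17), $\mathcal GU\ge c\zeta U$ outside $S\cup\{\max_ih_i>\delta\}$. Hence

$$\mathcal X\Rightarrow_{2\zeta}S\cup\{M\ge\delta/2\}.$$

Next, by Lemmas 18 and 19, for every $s'>\theta\nu$ there is $A_0>0$ with

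$$\{M\ge\delta/2\}\Rightarrow_{s'}\{A\ge A_0\}.$$

It remains to show that $\{A\ge A_0\}\Rightarrow_0S$. On $\{A\ge A_0\}$ we have $Y\le L$ for some constant $L$. Let $U=Y^{-B}-(2L)^{-B}$. Where $U>0$,

$$\|u\|_1=\sqrt m\,\|u\|_{p_0}Y^{-1/p_0}\ge c_L\,m^{1/p_0},$$

so Eq. (17) applies outside $S$. There are at most $C/\delta^2$ indices outside $I$, and each contributes at least $-Y^{-B}$ to $\mathcal GU$. Using convexity for the indices in $I$,

$$\mathcal GU\ge\big(cB-C/\delta^2\big)Y^{-B}\ge U$$

for large $B$. On $\{A\ge A_0\}$, $U$ is bounded below by a positive constant, so Lemma 11 applies.

The total cost is $2\zeta+s'$, which can be made smaller than $s$. ■

## Appendix C. Proofs for Section 2.5

**Proof of Theorem 8** If $\lambda<\lambda_c$, then $\mu<2+2\theta$. Part 1 follows from Proposition 13 with $p$ arbitrarily close to $\mu$.

For part 2, Lemma 3 gives $2<\mu<2+2\theta$, and we also have $\nu>0$. The upper bounds on $\tau^+$ and $\tau^-$ follow from Propositions 13 and 16 and Markov's inequality. For $\tau^-$ we use that $\{Y_p\le\delta\}\subseteq\{M\le\xi\}$ when $\delta$ is small.

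For the lower bound on $\tau^+$, take $2<p<\mu$ and the function $W$ of Proposition 15. Since $Y_p(\bar w)=m^{1-p/2}$, part 2 of Lemma 12 gives, for every fixed $\xi'\in(0,1)$ and all $T\geq 1$,

$$\mathbb P\big(M\ge\xi'\text{ within }T\text{ epochs}\big)\le C_{\xi'}\,T\,m^{1-p/2}. \tag{18}$$

Let $p$ increase to $\mu$. For the lower bound on $\tau^-$, take $0<q<\nu$ and the function $W$ of Proposition 14. Then $W(a_i)\le C\varepsilon^q$, and the same lemma gives $\mathbb P(\tau^-\le T)\le CTm^{-\theta q}$. Let $q$ increase to $\nu$.

For part 3, let $T=\lceil m^s\rceil$, and let $\pi$ be the average of the laws of $w(t)$ over $t<mT$. Eq. (18), with $p$ close to $\mu$ and $\xi'$ arbitrary, gives $\pi(M)=o(1)$. For $F=N$, $A$ and $\log A$,

$$\pi(\mathcal GF)=\frac{\mathbb EF(w(mT))-F(\bar w)}T=O\Big(\frac{\log m}T\Big)=o(1).$$

Lemma 17 completes the proof. ■
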